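\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{What Recursive Interpolation Adds to a Time Series:\\ A Sharp Reconstruction Threshold and an Exact Dimension Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

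\begin{document}
\maketitle

\begin{abstract}
The Recursive Interpolation Method (RIM) augments a time series by averaging it recursively with random coefficients $\lambda_t$. It is meant to give a richer representation of the underlying dynamical system without disturbing that system. We measure both effects exactly. For every bounded stationary ergodic series there is a threshold $D_a$, which depends on the coefficients only through $a=\E[-\log\lambda]$. The current values of $p$ augmented copies almost surely determine the entire past if $p>D_a$, and almost surely fail to do so if $p<D_a$. For every ergodic measure of every $C^2$ diffeomorphism, and every sensor whose delay map is an embedding, we compute $D_a$ and the amount by which augmentation raises the dimension of the data. Neither the system nor the sensor has to be generic, and zero Lyapunov exponents are allowed. The dimension formula also holds for deterministic recursive filters and prevalent sensors. This proves the dimension increase predicted by Badii et al.\ in 1988 whenever the unfiltered system satisfies the Pesin and Kaplan--Yorke formulas, and gives the correct value in all other cases.
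\end{abstract}

\section{Introduction}

Machine learning (ML) models for time series must often be trained on a few realizations of a process, and data augmentation is a common response to this shortage. For images, an augmentation can be justified by a symmetry of the data. A time series usually has no known symmetry other than the shift. Its structure comes from the dynamical system that produced it, and an augmentation has to be judged by what it does to that structure.

Aboussalah et al.\ \cite{RIM} took this view when they introduced the Recursive Interpolation Method (RIM). Given a series $(X_t)$ and independent coefficients $\lambda_t$ with distribution $\D$ on $[0,1)$, RIM returns
\begin{equation}\label{eq:rim}
Y_t=(1-\lambda_t)X_t+\lambda_tY_{t-1}.
\end{equation}
They regard a series as a scalar projection of a phase space, and they set two goals. The augmented series should expose information about the system that the projection hides, and it should leave the properties of the original data intact. Their bounds control the distance from $Y$ to $X$ through the mean of $\D$. Such bounds cannot decide whether either goal is met, because a small change in the values of a series can change its geometry at all fine scales.

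This paper gives an exact form to both goals. The first becomes a question about reconstruction: how many augmented copies are needed before their current values reveal the state of the system? The second becomes a question about intrinsic dimension, which governs how many realizations a local learning method needs: by how much does augmentation change it? The randomness of RIM lets us answer both questions for each individual system and sensor, including the exceptional ones that theorems about generic systems leave out.

\textbf{Contributions.} Let $a=\E[-\log\lambda_0]$.
\begin{itemize}[nosep]
\item We show that RIM separates any two histories as a random projection would (Theorem \ref{thm:char}). This yields a sharp threshold $D_a$ for the number of augmented copies that determine the past of an arbitrary bounded stationary ergodic series (Theorem \ref{thm:threshold}).
\item We give exact formulas for a smooth system with ergodic measure $\mu$, negative Lyapunov exponents $-\chi_i$ and partial dimensions $\gamma_i$, observed through any embedding sensor:
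\begin{itemize}
\item The threshold is $D_a=\dim\mu+\sum_i\gamma_i(\chi_i/a-1)_+$ (Theorem \ref{thm:Da}).
\item Augmenting with $p$ copies raises the dimension of the data by
\[
\Delta_p=\min_{v\ge0}\Big\{\sum_i\gamma_i(v\chi_i-1)_++p(1-va)_+\Big\}
\]
(Theorem \ref{thm:main}). This identifies all admissible distributions $\D$ that preserve dimension.
\end{itemize}
\item We prove the corresponding formula for deterministic recursive filters of any order (Theorem \ref{thm:filter}), and deduce the prediction of Badii et al.\ \cite{Badii} (Corollary \ref{cor:KY}).
\end{itemize}

\textbf{Outline of the paper.} Earlier work is reviewed in Section \ref{sec:related}. Section \ref{sec:theory} sets up the problem and states the theorems, Section \ref{sec:examples} evaluates them on examples, and Section \ref{sec:conclusion} discusses their scope. All proofs are in Appendix \ref{app}.

\section{Related Work}\label{sec:related}

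\textbf{Theory of Augmentation.} Chen et al.\ \cite{CDL} explain the benefit of augmentation by averaging over a group that preserves the data distribution, exactly or approximately. Interpolation methods such as mixup \cite{mixup} and RIM \cite{RIM} do not in general preserve it. We study the distribution that RIM produces, and use only the definition of the method from \cite{RIM}.

\textbf{Reconstruction from Time Series.} Delay vectors reconstruct the state for generic or prevalent sensors \cite{Takens,SYC}. Bara\'nski et al.\ \cite{BGS} showed that any number of delays above the dimension suffices for prevalent sensors, if a null set of states is discarded and periodic points are suitably few. Banks of linear filters reconstruct the state in observer theory \cite{AP}, where the sensor need not be generic, and in reservoir computing \cite{GHO}. Those results take filters that contract fast enough to be smooth functions of the state. Our threshold covers every contraction rate and comes with a converse.

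\textbf{Filtered Chaotic Signals.} Finite moving averages typically preserve dimension \cite{SY}. Badii et al.\ \cite{Badii} predicted that a recursive filter raises it, by the amount obtained from inserting the filter's exponent into the Kaplan--Yorke formula \cite{FKYY}. The prediction was observed experimentally \cite{MML} and is used to interpret reservoir computers \cite{Hart}. The rigorous results known to us concern special driving systems: a toral automorphism \cite{KMY}, baker's maps \cite{GH}, and the linear circle maps behind Weierstrass-type graphs \cite{RS}. Gr\"oger and Hunt \cite{GH} also showed that the Kaplan--Yorke formula can fail robustly for driven systems. The theorem of Ledrappier and Young on random maps \cite{LY88} needs noise that spreads all stable directions, whereas the noise in RIM does not act on the driving system.

\textbf{Random Projections and Dimension.} The closest precedent for our use of random coefficients is the work of Peres, Simon and Solomyak \cite{PSS}. They treat one random recursion driven by a finite-valued ergodic source, obtain its dimension and absolute continuity, and note that their method adapts to stick-breaking weights. From them we take the idea of conditioning on all coefficients but one. Theorem \ref{thm:threshold} combines the resulting estimate with the classical projection and slicing arguments \cite{Mattila} and with the covering argument of \cite{BGS}. Our formulas rest on the entropy formula of \cite{LY85}. Exponentially thin dynamical balls were used for dimension estimates in \cite{BORH}.

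The main new ingredient is an exact count of the information in the past of an orbit, given its present at finite resolution (Lemmas \ref{lem:lower} and \ref{lem:upper}). It holds for every ergodic measure, and so allows us to pass from special driving systems to all of them.

\section{Theoretical Framework for the Geometry of Recursive Interpolation}\label{sec:theory}

\subsection{Recursive Interpolation as a Random Projection}

\begin{assumption}(Coefficients)\label{ass}
The $\lambda_t$, $t\in\mathbb Z$, are independent of each other and of the data. Their distribution $\D$ has a density $f$ on $(0,1)$, and both $\int f\log^+f$ and $a=\E[-\log\lambda_0]$ are finite.
\end{assumption}

Assumption \ref{ass} is in force whenever we discuss RIM. It holds for all Beta distributions, hence for all the choices tested in \cite{RIM}. We use the stationary solution of \eqref{eq:rim}. With $X=(X_0,X_{-1},\dots)$ it is $Y_0=R_\lambda X$, where
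\[
R_\lambda u=\sum_{k\ge0}\Pi_k(1-\lambda_{-k})u_k,\qquad \Pi_k=\lambda_0\lambda_{-1}\cdots\lambda_{-k+1},\qquad\Pi_0=1 .
\]
Starting the recursion $k$ steps in the past, as one does with a finite record, changes $Y_0$ by at most $e^{-ak+o(k)}$.

\textbf{Notations.} Logarithms are natural and $s_+=\max(s,0)$. For $b>0$, the fading memory norm of a bounded sequence is $\norm{u}_b=\sup_{k\ge0}e^{-bk}|u_k|$. We write $\dim\nu=s$ if
\[
\liminf_{r\to0}\frac{\log\nu(B(w,r))}{\log r}=s\quad\text{for $\nu$-almost every }w.
\]
Then $s$ is the Hausdorff dimension of $\nu$. Running RIM $p$ times on the same series with independent coefficients gives copies $Y^{(1)},\dots,Y^{(p)}$, and we put $\Y=(Y^{(1)}_0,\dots,Y^{(p)}_0)$. A \emph{draw} is a choice of all the coefficients. Our statements concern the law of the augmented data for a fixed draw.

\begin{theorem}(Characterization of recursive interpolation)\label{thm:char}
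For every $\eps\in(0,a)$ and $\delta>0$ there are an event $E$ with $\Prob(E)\ge1-\delta$ and a constant $C$ such that, for every bounded sequence $u\ne0$ and every $r>0$,
\begin{enumerate}[nosep]
\item[(1)] $|R_\lambda u|\le C\norm{u}_{a-\eps}$ on $E$;
\item[(2)] $\Prob\big(E\cap\{|R_\lambda u|\le r\}\big)\le Cr/\norm{u}_{a+\eps}$.
\end{enumerate}
\end{theorem}

Part (1) says that RIM forgets at rate $a$. Part (2) says that, apart from this forgetting, it is unlikely to merge any given pair of histories. No constant coefficient has the second property.

\subsection{Threshold Connecting the Augmented Copies and the Original Time Series}

Let $(X_t)$ be any bounded stationary ergodic process, and let $\cP$ be the law of its past $X$. Define $D_a\in[0,\infty]$ as $\dim\cP$ in the norm $\norm\cdot_a$. Appendix \ref{app:threshold} checks that this is well defined.

\begin{theorem}(Reconstruction threshold)\label{thm:threshold}
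For almost every draw the following holds.
\begin{enumerate}[nosep]
\item[(1)] If $p>D_a$, there is a Borel map that recovers $X$ from $\Y$ with probability one. The law of $\Y$ has dimension $D_a$.
\item[(2)] If $p<D_a$, the law of $\Y$ has a density on $\R^p$, and the conditional law of $X$ given $\Y$ almost surely has no atoms. Every attempt to recover $X$ from $\Y$ fails with probability one.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:threshold} counts the augmented copies that carry new information at a given time. Below the threshold each copy adds a full degree of freedom. Above it, every further copy is a function of those already made. The process may be deterministic or stochastic.

\subsection{Formula Connecting the Threshold and the Underlying Dynamical System}

From now on, $T$ is a $C^2$ diffeomorphism of a closed manifold $M$, and $\mu$ is any ergodic invariant probability measure, with entropy $h_\mu$. We draw $x$ from $\mu$, write $x_t=T^tx$, and observe $X_t=\varphi(x_t)$ through a Lipschitz sensor $\varphi:M\to\R$. The sensor \emph{embeds} if, for some $m$, the delay map $x\mapsto(X_0,\dots,X_{-m+1})$ is bi-Lipschitz on $\supp\mu$. This is the conclusion of Takens' theorem, and it says that the raw series represents the system faithfully.

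Let $-\chi_1>\dots>-\chi_q$ be the distinct negative Lyapunov exponents, with multiplicities $m_i$. Let $\gamma_i\in[0,m_i]$ be their partial dimensions \cite{LY85}. Thus $\gamma_i+\dots+\gamma_q$ is the dimension of $\mu$ along the stable manifolds that contract at rate at least $\chi_i$, and $\sum_i\chi_i\gamma_i=h_\mu$. We set
\begin{equation}\label{eq:G}
h(t)=\sum_{\chi_i>t}\chi_i\gamma_i,\qquad G(v)=\int_0^vh(1/s)\,ds=\sum_i\gamma_i(v\chi_i-1)_+ .
\end{equation}
Finally, $\chi_*$ is the largest $\chi_i$ with $\gamma_i>0$, and $\chi_*=0$ if there is none.

\begin{theorem}(Threshold of a smooth system)\label{thm:Da}
For every Lipschitz sensor,
\[
D_a\le\dim\mu+\sum_i\gamma_i\Big(\frac{\chi_i}{a}-1\Big)_+ .
\]
Equality holds for every sensor that embeds.
\end{theorem}

Theorems \ref{thm:threshold} and \ref{thm:Da} together form an almost sure embedding theorem with no genericity condition. Suppose only that the infinite past of a Lipschitz sensor determines the state almost surely, which any reconstruction from the past requires. Then $\Y$ determines the state almost surely as soon as $p>\dim\mu+G(1/a)$. This bound cannot be lowered for any embedding sensor. When $a\ge\chi_*$ it is simply $p>\dim\mu$.

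\subsection{Dimension Increase}

A learner usually sees windows of a series. We say that a measurable map $F$ from $M$ to a Euclidean space \emph{raises dimension by} $\Delta$ if
\begin{equation}\label{eq:raise}
\mu\{y:|F(y)-F(x)|\le r\}=r^{\Delta+o(1)}\,\mu(B(x,r))\quad\text{as }r\to0,\quad\text{for $\mu$-almost every }x .
\end{equation}
In that case $\dim F_*\mu=\dim\mu+\Delta$. If $\mu$ has no zero exponent, it is exact dimensional \cite{BPS}. So then is $F_*\mu$, and the same identity holds for information dimension.

\begin{theorem}(Dimension of augmented data)\label{thm:main}
Let $\varphi$ be any sensor that embeds with $m$ delays. For almost every draw, the augmented window $x\mapsto(Y^{(j)}_t)_{-m\le t\le0,\;1\le j\le p}$ raises dimension by
\[
\Delta_p=\min_{v\ge0}\big\{G(v)+p(1-va)_+\big\}.
\]
In particular, RIM preserves dimension if and only if $a\ge\chi_*$.
\end{theorem}

The formula compares ways of describing the augmented data to precision $e^{-n}$, once the state is known to that precision. Describing the last $vn$ steps of the orbit costs $nG(v)$ nats. This fixes each copy to precision $e^{-n\min(1,va)}$, and the remaining digits cost $np(1-va)_+$ nats. The theorem says that the best of these descriptions is optimal.

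Theorem \ref{thm:main} also shows a trade-off between the two goals of RIM. At precision $r$, an augmented window holds about $\Delta_p\log(1/r)$ more nats than a raw window. By \eqref{eq:raise}, the expected number of independent realizations needed to find an $r$-neighbor of a window grows by the factor $r^{-\Delta_p+o(1)}$. The gain in information and the change in geometry are the same number.

The last theorem covers constant coefficients and, more generally, linear state space layers
\[
z_t=Az_{t-1}+b\,\varphi(x_t)\in\R^p,\qquad z_0=\sum_{k\ge0}A^kb\,\varphi(x_{-k}).
\]
We assume that $b,Ab,\dots,A^{p-1}b$ span $\R^p$, and that the eigenvalues of $A$ have moduli $e^{-a_1},\dots,e^{-a_p}\in(0,1)$. Prevalence is the infinite-dimensional version of ``almost every'' from \cite{HSY}.

\begin{theorem}(Deterministic recursive filters)\label{thm:filter}
Fix $T,\mu,A,b$ and an integer $\alpha\ge1$. For a prevalent set of sensors $\varphi\in C^\alpha(M)$, the map $x\mapsto(x,z_0)$ raises dimension by
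\begin{equation}\label{eq:Delta}
\Delta=\min_{v\ge0}\{G(v)+S(v)\},\qquad S(v)=\sum_{j=1}^p(1-va_j)_+ .
\end{equation}
\end{theorem}

Here exceptional sensors do exist. If $p=1$, $b=1$ and $\varphi=g-A\,g\circ T^{-1}$ with $g$ smooth, then $z_0=g(x)$ and the dimension does not change. Theorem \ref{thm:main} shows that random coefficients leave no exception among embedding sensors.

For exponents $\ell_1\ge\ell_2\ge\cdots$ listed with multiplicity, the Kaplan--Yorke dimension is $k+(\ell_1+\dots+\ell_k)/|\ell_{k+1}|$, where $k$ is the last index with a nonnegative partial sum. It is the number of exponents if their total is nonnegative.

\begin{corollary}(The prediction of Badii et al.)\label{cor:KY}
Suppose that $h_\mu$ is the sum of the positive exponents and that $\dim\mu$ is the Kaplan--Yorke dimension. Then the dimension $\dim\mu+\Delta$ in Theorem \ref{thm:filter} is the Kaplan--Yorke dimension of the spectrum enlarged by $-a_1,\dots,-a_p$. The same holds in Theorem \ref{thm:main}, with every $a_j=a$.
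\end{corollary}

The hypotheses hold for every ergodic invariant volume, and for every SRB measure of positive entropy on a surface \cite{Young}.

\section{Examples}\label{sec:examples}

All numbers in this section are computed from the formulas above.

\textbf{Example 1: Finite-valued series.} If $(X_t)$ takes finitely many values and has entropy rate $H$, the Shannon--McMillan--Breiman theorem gives $D_a=H/a$. Uniform coefficients have $a=1>\log2$. For any stationary ergodic binary series, a single augmented value therefore determines the whole past almost surely.

\textbf{Example 2: Choice of the distribution $\D$.} On a surface with $h_\mu>0$ there is one negative exponent $-\chi$, and $\Delta_p=\min(pa,h_\mu)(1/a-1/\chi)_+$. For the cat map with Lebesgue measure, $h_\mu=\chi=\log\frac{3+\sqrt5}{2}\approx0.962$. The four distributions tested in \cite{RIM} give the following values for an embedding sensor.
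\begin{center}
\begin{tabular}{lcccc}\toprule
$\D$ & mean & $a$ & $\Delta_1$ & $D_a$\\\midrule
Uniform & $1/2$ & $1$ & $0$ & $2$\\
Beta$(0.5,0.5)$ & $1/2$ & $2\log2$ & $0$ & $2$\\
Beta$(2,2)$ & $1/2$ & $5/6$ & $0.134$ & $2.155$\\
Beta$(2,5)$ & $2/7$ & $29/20$ & $0$ & $2$\\\bottomrule
\end{tabular}
\end{center}
Distributions with the same mean can lie on opposite sides of the transition. In fact Beta$(c\bar\lambda,c(1-\bar\lambda))$ has mean $\bar\lambda$, and its rate $a$ tends to infinity as $c\to0$. For every system and every prescribed mean, some Beta distribution preserves dimension.

\textbf{Example 3: Slow sampling.} Take the fifth iterate of the cat map, an embedding sensor and uniform coefficients. Then $D_a\approx5.81$. Six copies determine the state and five do not, although the phase space has dimension two. Higher iterates show that no bound in terms of $\dim M$ alone is possible.

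\textbf{Example 4: Failure of the Kaplan--Yorke prediction.} Take the product of two solenoid attractors over the doubling map, with conformal contraction rates $\chi_1=1$ and $\chi_2=4$, and its SRB measure. Here $m_i=2$ and $\gamma_i=(\log2)/\chi_i$. Adding the exponent $-2$ does not change the Kaplan--Yorke dimension, because $2\log2<m_1\chi_1$. Yet by Theorem \ref{thm:filter}, the scalar filter $A=e^{-2}$ raises dimension by $(\log2)/4$ for prevalent sensors.

\section{Conclusion}\label{sec:conclusion}

The effect of recursive interpolation on reconstruction and on dimension is governed by the single rate $\E[-\log\lambda]$. We found the number of augmented copies that determine a time series, and the exact change in dimension for every smooth ergodic system. The results are conditional on the drawn coefficients and asymptotic in the resolution, and they do not by themselves predict the test accuracy of a trained model. The critical case $p=D_a$, the stability of reconstruction under noise, and a description of the exceptional sensors for constant coefficients are not addressed here.

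\begin{thebibliography}{99}\small
\bibitem{RIM} A. M. Aboussalah, M.-J. Kwon, R. G. Patel, C. Chi, C.-G. Lee. Recursive time series data augmentation. arXiv:2207.02891, 2022.
\bibitem{AP} V. Andrieu, L. Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.} 45, 2006.
\bibitem{Badii} R. Badii, G. Broggi, B. Derighetti, M. Ravani, S. Ciliberto, A. Politi, M. A. Rubio. Dimension increase in filtered chaotic signals. \emph{Phys. Rev. Lett.} 60, 1988.
\bibitem{BGS} K. Bara\'nski, Y. Gutman, A. \'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity} 33, 2020.
\bibitem{BPS} L. Barreira, Ya. Pesin, J. Schmeling. Dimension and product structure of hyperbolic measures. \emph{Ann. of Math.} 149, 1999.
\bibitem{Barron} A. R. Barron. \emph{Logically smooth density estimation}. PhD thesis, Stanford University, 1985.
\bibitem{BORH} S. Ben Ovadia, F. Rodriguez Hertz. Neutralized local entropy and dimension bounds for invariant measures. arXiv:2302.10874, 2023.
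\bibitem{Bowen} R. Bowen. Entropy-expansive maps. \emph{Trans. Amer. Math. Soc.} 164, 1972.
\bibitem{CDL} S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{FKYY} P. Frederickson, J. L. Kaplan, E. D. Yorke, J. A. Yorke. The Liapunov dimension of strange attractors. \emph{J. Differential Equations} 49, 1983.
\bibitem{GHO} L. Grigoryeva, A. Hart, J.-P. Ortega. Learning strange attractors with reservoir systems. \emph{Nonlinearity} 36, 2023.
\bibitem{GH} M. Gr\"oger, B. R. Hunt. Coupled skinny baker's maps and the Kaplan--Yorke conjecture. \emph{Nonlinearity} 26, 2013.
\bibitem{Hart} J. D. Hart. Attractor reconstruction with reservoir computers: the effect of the reservoir's conditional Lyapunov exponents on faithful attractor reconstruction. arXiv:2401.00885, 2024.
\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 1992.
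\bibitem{KMY} J. L. Kaplan, J. Mallet-Paret, J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. \emph{Ergodic Theory Dynam. Systems} 4, 1984.
\bibitem{LY85} F. Ledrappier, L.-S. Young. The metric entropy of diffeomorphisms, Parts I and II. \emph{Ann. of Math.} 122, 1985.
\bibitem{LY88} F. Ledrappier, L.-S. Young. Dimension formula for random transformations. \emph{Comm. Math. Phys.} 117, 1988.
\bibitem{Mane} R. Ma\~n\'e. A proof of Pesin's formula. \emph{Ergodic Theory Dynam. Systems} 1, 1981.
\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{MML} F. Mitschke, M. M\"oller, W. Lange. Measuring filtered chaotic signals. \emph{Phys. Rev. A} 37, 1988.
\bibitem{OW} D. Ornstein, B. Weiss. Entropy and data compression schemes. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{PSS} Y. Peres, K. Simon, B. Solomyak. Absolute continuity for random iterated function systems with overlaps. \emph{J. London Math. Soc.} 74, 2006.
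\bibitem{RS} H. Ren, W. Shen. A dichotomy for the Weierstrass-type functions. \emph{Invent. Math.} 226, 2021.
\bibitem{Ruelle} D. Ruelle. Ergodic theory of differentiable dynamical systems. \emph{Publ. Math. IH\'ES} 50, 1979.
\bibitem{SY} T. Sauer, J. A. Yorke. Are the dimensions of a set and its image equal under typical smooth functions? \emph{Ergodic Theory Dynam. Systems} 17, 1997.
\bibitem{SYC} T. Sauer, J. A. Yorke, M. Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.
\bibitem{Takens} F. Takens. Detecting strange attractors in turbulence. \emph{Lecture Notes in Math.} 898, 1981.
\bibitem{Young} L.-S. Young. Dimension, entropy and Lyapunov exponents. \emph{Ergodic Theory Dynam. Systems} 2, 1982.
\bibitem{mixup} H. Zhang, M. Cisse, Y. N. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. \emph{ICLR}, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

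\subsection{Proof of Theorem \ref{thm:char}}

\begin{proof}
Let $E$ be the event that, for all $k\ge0$,
\[
C_0^{-1}e^{-(a+\eps/3)k}\le\Pi_k\le C_0e^{-(a-\eps/2)k},\qquad f(\lambda_{-k})\le C_0e^{\eps k/3}.
\]
By the law of large numbers and the integrability of $\log^+f(\lambda_0)$, we have $\Prob(E)\ge1-\delta$ for large $C_0$. Part (1) follows by summing $\Pi_k|u_k|\le C_0e^{-\eps k/2}\norm u_{a-\eps}$.

For (2), choose $j$ with $\norm u_{a+\eps}=e^{-(a+\eps)j}|u_j|$. We may assume $r<|u_j|/2$, since otherwise the bound holds with $C=2$. Let $U_k=\sum_{i\ge k}(\Pi_i/\Pi_k)(1-\lambda_{-i})u_i$, so that
\[
U_0=R_\lambda u,\qquad U_k=(1-\lambda_{-k})u_k+\lambda_{-k}U_{k+1}.
\]
Put $\theta=|u_j|/(2j+4)$. Suppose that $|U_{k+1}-u_k|\le\theta$ for all $k\le j$. Then $|U_k-U_{k+1}|\le\theta$ for these $k$, so $|U_0-u_j|\le(j+2)\theta=|u_j|/2$ and $|U_0|>r$. Hence $|U_0|\le r$ forces $|U_{k+1}-u_k|>\theta$ for some $k\le j$.

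Fix $k\le j$ and condition on all coefficients except $\lambda_{-k}$. This fixes $\Pi_k$ and $U_{k+1}$, and $U_0$ is affine in $\lambda_{-k}$ with slope $\Pi_k(U_{k+1}-u_k)$. On $E\cap\{|U_{k+1}-u_k|>\theta,\ |U_0|\le r\}$, the variable $\lambda_{-k}$ therefore lies in a fixed interval of length at most $2rC_0e^{(a+\eps/3)k}/\theta$, at a point where $f\le C_0e^{\eps k/3}$. Summing over $k$,
\[
\Prob(E\cap\{|U_0|\le r\})\le4C_0^2(j+2)^2e^{(a+2\eps/3)j}\frac r{|u_j|}\le\frac{Cr}{\norm u_{a+\eps}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

After an affine change we may assume that $X$ lies in $\Sigma=[0,1]^{\mathbb N}$. Every $\norm\cdot_b$ induces the compact product topology on $\Sigma$, and differences $u$ of points of $\Sigma$ satisfy
\begin{equation}\label{eq:holder}
\norm u_c\le\norm u_b\le\norm u_c^{b/c}\qquad(b<c).
\end{equation}
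Deleting the first coordinate is a Lipschitz map that preserves $\cP$, so it does not increase the lower local dimension. By ergodicity that dimension is almost surely constant, and $D_a$ is well defined.

We use two standard facts. If $D_a<s$, then $\cP$ is carried by a $\sigma$-compact set of zero $s$-dimensional Hausdorff measure. If $D_a>s$, then almost all of $\Sigma$ is covered by an increasing sequence of sets on each of which the restriction $\nu$ of $\cP$ has finite $s$-energy $\iint\norm{x-y}_a^{-s}\,d\nu\,d\nu$.

\begin{proof}
Write $\Y=RX$. Intersecting the events of Theorem \ref{thm:char} for the $p$ independent copies gives an event $E$, of probability as close to one as we wish, with
\begin{equation}\label{eq:trans}
|Ru|\le C\norm u_{a-\eps}\ \text{ on }E,\qquad\Prob(E\cap\{|Ru|\le r\})\le C\big(r/\norm u_{a+\eps}\big)^p.
\end{equation}
It suffices to prove each claim almost surely on $E$.

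(1) Choose $\eps$ with $D_a<p(a-\eps)/a$. By \eqref{eq:holder}, $\cP$ is carried by a $\sigma$-compact set $\Sigma'$ whose $p$-dimensional Hausdorff measure in $\norm\cdot_{a-\eps}$ is zero. Fix $x\in\Sigma'$ and $\theta>0$. Cover $\{y\in\Sigma':\norm{y-x}_{a+\eps}\ge\theta\}$ by subsets of $\norm\cdot_{a-\eps}$-diameters $r_i$, with $\sum r_i^p$ arbitrarily small, and pick a point $y_i$ in each. On $E$, if $Ry=Rx$ for some $y$ in the $i$th subset, then $|R(y_i-x)|\le Cr_i$. By \eqref{eq:trans}, the probability that this happens for some $i$ is at most $C'\theta^{-p}\sum r_i^p$.

Letting $\theta\to0$, we find that almost surely on $E$ no other point of $\Sigma'$ has the same image as $x$. By Fubini's theorem, for almost every draw $R$ is injective on a Borel set of full measure. Its inverse there is Borel.

The first bound in \eqref{eq:trans} shows that the lower local dimension of $R_*\cP$ is at most $D_a\,a/(a-\eps)$. The second gives $\E[1_E|Ru|^{-s}]\le C_s\norm u_{a+\eps}^{-s}$ for $s<p$. If $s<D_a\,a/(a+\eps)$, the restrictions $\nu$ can thus be chosen so that $R_*\nu$ has finite $s$-energy almost surely on $E$. Letting $\eps\to0$ gives $\dim R_*\cP=D_a$.

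(2) Choose $s>p$ and $\eps$ with $s(a+\eps)/a<D_a$. Let $\mathcal E_s$ denote $s$-energy in the norm $\norm\cdot_{a+\eps}$, and let $\nu$ be one of an exhausting sequence of restrictions of $\cP$ with $\mathcal E_s(\nu)<\infty$. Put
\[
J_n=2^{np}\iint1\{Rx,Ry\text{ lie in the same dyadic cube of side }2^{-n}\}\,\norm{x-y}_{a+\eps}^{p-s}\,d\nu(x)\,d\nu(y).
\]
By \eqref{eq:trans}, $\E[1_EJ_n]\le C\mathcal E_s(\nu)$. By Fatou's lemma, $\liminf J_n<\infty$ almost surely on $E$. Fix such a draw.

Let $g_n$ be the $n$th dyadic histogram of $R_*\nu$. The norms $\norm{g_n}_{L^2}$ increase with $n$, and $\norm{g_n}_{L^2}^2\le J_n$. Hence $R_*\nu$ has a density $g$, and $g_n\to g>0$ at $R_*\nu$-almost every point. Let $\nu_{w,n}$ be $\nu$ conditioned on the preimage of the cube containing $w$. Then
\[
J_n=\int g_n(w)\,\mathcal E_{s-p}(\nu_{w,n})\,dR_*\nu(w).
\]
By martingale convergence, $\nu_{w,n}$ tends weakly to the conditional measure $\nu_w$ for almost every $w$. Energy is lower semicontinuous, so Fatou's lemma gives $\mathcal E_{s-p}(\nu_w)<\infty$ almost everywhere. Thus $\nu_w$ has no atoms. Both conclusions pass to $\cP$, because the restrictions exhaust it.
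\end{proof}

\subsection{Proof of Theorem \ref{thm:Da}}

\textbf{Notation.} Embed $M$ in a Euclidean space and let $d$ be the distance in the maximum norm. Let $\Lambda\ge1$ be a Lipschitz constant for $T$ and $T^{-1}$. In any Euclidean space, $[w]_s$ is the half-open grid cube of side $e^{-s}$ that contains $w$. For a countably valued function $Z$ on $M$ and a measurable partition $\cF$, the conditional information is
\[
I(Z\mid\cF)(x)=-\log\mu(Z=Z(x)\mid\cF)(x).
\]
It is nonnegative and satisfies the chain rule. We identify a function with the partition into its level sets. \emph{Eventually} means for $\mu$-almost every $x$ and all $n\ge n_0(x)$.

\begin{lemma}(Rules for information)\label{lem:rules}
For sequences $Z_n,\cF_n,\cF_n'$, each of the following holds eventually.
\begin{enumerate}[nosep]
\item[(1)] If $q_n$ is an $\cF_n$-measurable subprobability on the values of $Z_n$, then $I(Z_n\mid\cF_n)\le-\log q_n(Z_n)+2\log n$.
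\item[(2)] $I(Z_n\mid\cF_n,\cF_n')\le I(Z_n\mid\cF_n)+2\log n$.
\item[(3)] If $Z_n$ takes at most $N_n$ values on the intersection of a set $\Omega_n$ with each atom of $\cF_n$, then $I(Z_n\mid\cF_n)(x)\le\log N_n+2\log n$ whenever $x\in\Omega_n$.
\item[(4)] Suppose that a symmetric relation gives each atom of $Z_n$ at most $N$ neighbors. Then the neighbors of the atom of $x$ have total measure at most $Nn^2e^{-I(Z_n)(x)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Barron's inequality \cite{Barron}. The function $q_n(Z_n)e^{I(Z_n\mid\cF_n)}$ has mean at most one, so Markov's inequality and the Borel--Cantelli lemma apply. For (2), take $q_n$ to be the conditional law given $\cF_n$. For (3), give mass $1/N_n$ to each value that occurs on $\Omega_n$ with positive conditional probability. In (4), the ratio of the measure of the neighbors to that of the atom has mean at most $N$.
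\end{proof}

By (3) and (4), for every fixed $c>0$ we have almost everywhere
\begin{equation}\label{eq:balls}
\log\mu(B(x,ce^{-n}))=\log\mu([x]_n)+O(\log n).
\end{equation}
The same is true of any compactly supported probability measure on a Euclidean space.

\textbf{Results from smooth ergodic theory.} Call $t>0$ \emph{regular} if it is not one of the $\chi_i$, and put
\[
V_t(x,c)=\{y:d(x_j,y_j)\le ce^{-tj}\text{ for all }j\ge0\}.
\]
We use three published results. All statements are understood inside an invariant set of full measure.

\begin{enumerate}
\item[(F1)] \emph{Strong stable partitions.} For every regular $t$ there are a measurable partition $\xi$, a number $t'>t$, and measurable functions $\beta,C:M\to(0,\infty)$ such that
\[
T\xi(x)\subset\xi(Tx),\qquad V_t(x,\beta(x))\subset\xi(x)\subset V_{t'}(x,C(x)).
\]
The partitions $\xi_j$ with atoms $\xi_j(x)=T^j\xi(x_{-j})$ become finer as $j$ increases, and $H(\xi_1\mid\xi_0)=h(t)$. Here $\xi$ is the partition subordinate to the strong stable manifolds in \cite[Part II]{LY85}, applied to $T^{-1}$, and the entropy identity is Theorem C$'$ there. The inclusions follow from the local stable manifold theorem \cite{Ruelle}, since $\xi(x)$ is a bounded neighborhood of $x$ in its leaf. If $t$ exceeds every $\chi_i$, then $\xi$ is the partition into points.

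\item[(F2)] \emph{Lyapunov charts} \cite{LY85}. For every small $\sigma>0$ there are a constant $K$, a measurable function $l\ge1$ with $l(T^{\pm1}x)\le e\,l(x)$, and coordinates $u=u_x(y)$ on the ball $B(x,l(x)^{-2})$ such that
\[
K^{-1}d(x,y)\le|u|\le l(x)d(x,y).
\]
In these coordinates $T$ is a block diagonal linear map plus an error of norm at most $\sigma|u|$. The block of an exponent $\ell$ multiplies lengths by a factor in $[e^{\ell-\sigma},e^{\ell+\sigma}]$. The norm $|u|$ is the maximum of the norms of the blocks.

\item[(F3)] \emph{Ma\~n\'e's lemma} \cite{Mane}. If $\omega:M\to(0,1)$ has integrable logarithm, there is a countable partition $\cQ$ of finite entropy with $\diam\cQ(x)\le\omega(x)$ almost everywhere.
\end{enumerate}

In (F1) we may assume that
\begin{equation}\label{eq:tempered}
C(x_{-j})\le e^{o(j)},\qquad\beta(x_{-j})\ge e^{-o(j)}\qquad(j\to\infty).
\end{equation}
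To see this, take $C(x)$ to be the least admissible constant that is at least $\diam M$, and $2\beta(x)$ to be the supremum of the admissible constants that are at most one. The inclusion $T\xi(x)\subset\xi(Tx)$ gives $C(x)\le e^{t'}C(Tx)$ and $\beta(Tx)\ge\beta(x)/(\Lambda e^t)$. By the ergodic theorem, the orbit visits any given set of positive measure within $o(j)$ steps on either side of time $-j$. Applying this to a set on which $C$ and $1/\beta$ are bounded proves \eqref{eq:tempered}.

The next two lemmas show that the last $vn$ steps of the orbit hold $nG(v)$ nats beyond $[x]_n$. For $\eps>0$ define
\begin{equation}\label{eq:Z}
B=\lceil\eps n\rceil,\qquad\kappa=1+\log\Lambda,\qquad\rho=e^{-\kappa B},\qquad Z_k=\big([x_{-iB}]_{\kappa B}\big)_{0\le iB\le k}.
\end{equation}
Two points with the same $Z_k$ are within $\rho\Lambda^B=e^{-B}$ of each other at all times in $[-k,0]$. For fixed $v$ and $\eps$, the number of entries of $Z_{vn}$ is bounded in $n$.

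\begin{lemma}(Information in the past, lower bound)\label{lem:lower}
Let $v,\eta>0$. For all sufficiently small $\eps$, eventually $I(Z_{vn}\mid[x]_n)\ge n(G(v)-\eta)$.
\end{lemma}

\begin{proof}
Using a lower Riemann sum for \eqref{eq:G}, choose finitely many disjoint intervals $[s,s']\subset(0,v]$, and a regular $t>1/s$ for each, such that $\sum(s'-s)h(t)\ge G(v)-\eta/2$. Fix one interval and put $k=\lceil sn\rceil$ and $k'=\lfloor s'n\rfloor$. By the chain rule it suffices to show that eventually
\begin{equation}\label{eq:block}
I(Z_{k'}\mid[x]_n,Z_k)\ge n(s'-s)h(t)-O(\eps n),
\end{equation}
with an implied constant independent of $\eps$. Let $\xi$ be the partition in (F1) for this $t$.

\emph{Step 1: $\xi_k$ nearly determines the conditioning.} Eventually $C(x_{-k})\le e^B$. Every $y\in\xi_k(x)$ then satisfies $d(x_{-j},y_{-j})\le e^{B-t(k-j)}$ for $0\le j\le k$. Since $tk\ge n$, the cube $[y]_n$ takes $e^{O(B)}$ values on this atom. An entry of $Z_k$ with $t(k-iB)\ge(\kappa+1)B$ takes boundedly many values. There are at most $1+(\kappa+1)/t$ other entries, and each takes $e^{O(B)}$ values. By Lemma \ref{lem:rules}(3), eventually
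\[
I([x]_n,Z_k\mid\xi_k)=O(\eps n).
\]

\emph{Step 2: $\xi_k$ and $Z_{k'}$ determine $\xi_{k'}$.} Let $y\in\xi_k(x)$ have the same $Z_{k'}$ as $x$. Suppose that $y_{-j}\in\xi(x_{-j})$, where $k\le j<k'$, and put $d_i=d(x_{-j-1+i},y_{-j-1+i})$. Then $d_i\le e^{-B}$ for $i\le j+1$, and $d_i\le C(x_{-j})e^{-t'(i-1)}$ for $i\ge1$. For small $\eps$ we have $B/(2t)\le k$. Using the first bound for $i\le B/(2t)$ and the second otherwise,
\[
\sup_{i\ge0}e^{ti}d_i\le\max\big\{e^{-B/2},\ e^{t'}C(x_{-j})e^{-(t'-t)B/(2t)}\big\}.
\]
By \eqref{eq:tempered}, this is eventually at most $\beta(x_{-j-1})$, uniformly in $j$. Hence $y_{-j-1}\in\xi(x_{-j-1})$, and by induction $y\in\xi_{k'}(x)$. It follows that eventually $I(\xi_{k'}\mid\xi_k)\le I(Z_{k'}\mid\xi_k)$.

\emph{Step 3.} By the ergodic theorem,
\[
I(\xi_{k'}\mid\xi_k)(x)=\sum_{j=k}^{k'-1}I(\xi_1\mid\xi_0)(x_{-j})=n(s'-s)h(t)+o(n).
\]
By the chain rule and Lemma \ref{lem:rules}(2), eventually
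\[
I(Z_{k'}\mid\xi_k)\le I([x]_n,Z_k\mid\xi_k)+I(Z_{k'}\mid[x]_n,Z_k)+2\log n .
\]
Together with Steps 1 and 2, this gives \eqref{eq:block}.
\end{proof}

\begin{lemma}(Information in the past, upper bound)\label{lem:upper}
Let $v>0$ and $\eta\in(0,1)$. There are countably valued functions $P_n$ such that eventually $I(P_n\mid[x]_n)\le n(G(v)+\eta)$, and every $y$ in the same atom of $([x]_n,P_n)$ as $x$ satisfies
\begin{equation}\label{eq:shape}
d(x_{-j},y_{-j})\le e^{\eta n}e^{-(n-j/v)_+}\qquad\text{for all }j\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Using an upper Riemann sum, choose $0=s_0<\dots<s_J=v$ and regular $t_i<1/s_i$ such that
\[
\sum_i(s_i-s_{i-1})h(t_i)\le G(v)+\eta/2,\qquad t_Jv\ge1-\eta/2 .
\]
Take the charts (F2) with $\sigma$ sufficiently small in terms of the $t_i$ and the exponents, and with $K\ge\diam M$. Choose $l_0$ such that $M_0=\{l\le l_0\}$ has positive measure. Let $\tau(x)\ge0$ be the first entry time to $M_0$, and let $\tau^+$ be the first return time on $M_0$. Put $\omega=l_0^{-2}(e^2\Lambda)^{-\tau^+}$ on $M_0$ and $\omega=1/2$ elsewhere. By Kac's lemma $\log\omega$ is integrable, so (F3) gives a partition $\cQ$. We define
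\[
k_i=\lfloor s_in\rfloor,\qquad P_n=\big(\cQ(x_{-j})\big)_{0\le j\le k_J}.
\]

\emph{Step 1: interpolation between two times.} Let $t$ be one of the $t_i$. We claim that if $y_j\in\cQ(x_j)$ for $0\le j\le k$ and $l(x_k)d(x_k,y_k)\le e^{-tk}$, then
\begin{equation}\label{eq:interp}
d(x_j,y_j)\le Ke^{t\tau(x)}e^{-tj}\qquad(0\le j\le k).
\end{equation}
This is trivial for $j<\tau=\tau(x)$. For $j\ge\tau$, let $i\le j$ be the last visit of the orbit of $x$ to $M_0$. Then $d(x_j,y_j)\le\Lambda^{j-i}\omega(x_i)\le l(x_j)^{-2}$. So $u_j=u_{x_j}(y_j)$ is defined, and $|u_j|\le1$.

Split $u_j=(u_j^s,u_j^c)$, where $u_j^s$ collects the blocks with exponent below $-t$. For small $\sigma$, (F2) gives $|u^s_{j+1}|\le e^{-t}|u_j|$ in all cases, and $|u^c_{j+1}|\ge e^{-t}|u_j|$ whenever $|u_j|=|u^c_j|$. Once the equality $|u_j|=|u^c_j|$ holds it therefore persists, and $|u_j|\le e^{t(k-j)}|u_k|\le e^{-tj}$. Before it holds, $|u_j|=|u_j^s|\le e^{-t(j-\tau)}$. This proves \eqref{eq:interp}.

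Apply \eqref{eq:interp} at $x_{-k_J}$, with $t=t_J$ and $k=k_J$. Its hypothesis holds eventually, because $t_Jv<1$. Since $\tau(x_{-k})=o(k)$, we get $d(x_{-j},y_{-j})\le e^{o(n)-t_J(k_J-j)}$ for $j\le k_J$. This implies \eqref{eq:shape}, which is trivial for $j>k_J$ and large $n$.

\emph{Step 2: a short list for each block.} This step adapts a compactness argument of Bowen \cite{Bowen}. Fix $t=t_i$ and $\delta>0$, and put $W_L(y)=(\cQ(y_{-1}),\dots,\cQ(y_{-L}))$. We construct numbers $c$, $k_*$, $L\ge1/\delta$ and a compact set $\Gamma$ with $\mu(\Gamma)>1-\delta$, such that $Ke^{t\tau}\le c$ on $\Gamma$ and, for every $x\in\Gamma$,
\begin{equation}\label{eq:list}
\#\{W_L(y):y\in\Gamma,\ d(x_j,y_j)\le ce^{-tj}\text{ for }0\le j\le k_*\}\le e^{L(h(t)+\delta)}.
\end{equation}

Choose $c$ so that $Ke^{t\tau}\le c$ outside a set of measure $\delta/4$. Next choose $j_0$ so that $ce^{-tj_0}\le\beta(x_{j_0})$ outside a set of measure $\delta/4$. This inequality implies $V_t(x,c)\subset\xi_{-j_0}(x)$. Now
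\[
I(W_L\mid\xi_{-j_0})\le I(\xi_L\mid\xi_{-j_0})+I(W_L\mid\xi_L).
\]
The first term is $Lh(t)+o(L)$ almost everywhere. The second has mean at most $\sum_{j=0}^{L-1}H(\cQ\mid\xi_j)$. This sum is $o(L)$, since $H(\cQ)<\infty$ and the $\xi_j$ increase to the partition into points. For large $L$ we thus have $I(W_L\mid\xi_{-j_0})\le L(h(t)+\delta)$ outside a set of measure $\delta/4$. By Lusin's theorem there is a compact $\Gamma$ of measure greater than $1-\delta$ that avoids the three exceptional sets, and on which $W_L$ is locally constant.

For $x\in\Gamma$, the set $\Gamma\cap V_t(x,c)$ lies in one atom of $\xi_{-j_0}$. Each word that occurs in this set has conditional probability at least $e^{-L(h(t)+\delta)}$ in that atom. This is \eqref{eq:list} with $k_*=\infty$.

Suppose that \eqref{eq:list} failed for every finite $k_*$. For each $k_*$, pick a point $x\in\Gamma$ at which it fails, together with $\lfloor e^{L(h(t)+\delta)}\rfloor+1$ admissible points $y$ having distinct words. Pass to a subsequence along which all these points converge in $\Gamma$. The limit points still have distinct words, since $W_L$ is locally constant. They contradict the case $k_*=\infty$.

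\emph{Step 3: coding.} Given $[x]_n$, we describe the symbols of $P_n$ in the order $j=0,1,\dots$. The first symbol costs $I(\cQ)(x)$ nats. Suppose that the symbols up to $j=k$ have been described, with $k_{i-1}\le k<k_i$. Let $\Gamma_i,L_i,k_{*,i}$ be the objects of Step 2 for $t_i$. We spend $\log2$ nats to announce one of two moves.
\begin{itemize}[nosep]
\item If $k_{*,i}\le k\le k_i-L_i$ and $x_{-k}\in\Gamma_i$, we describe the next $L_i$ symbols by their position in a list. The list consists of the words $W_{L_i}(y_{-k})$ for all $y$ that agree with $[x]_n$ and with the symbols described so far, and that satisfy $y_{-k}\in\Gamma_i$ and $l(y)\le n$.
\item Otherwise we describe one symbol, at cost $I(\cQ)(x_{-k-1})$.
\end{itemize}
The list contains the true word once $n\ge l(x)$. Any two points $y,y'$ that contribute to it satisfy $l(y)d(y,y')\le ne^{-n}\le e^{-t_ik}$ for large $n$, because $t_is_i<1$. By \eqref{eq:interp} and \eqref{eq:list}, the list has at most $e^{L_i(h(t_i)+\delta)}$ entries.

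These costs are negative logarithms of successive conditional probabilities. They define a subprobability $q_n$ on the values of $P_n$, depending only on $[x]_n$, such that $-\log q_n(P_n)$ is at most the total cost. By the ergodic theorem, the total cost is at most
\[
n\sum_i(s_i-s_{i-1})\big(h(t_i)+2\delta\big)+vn\sum_i\int_{M\setminus\Gamma_i}\big(\log2+I(\cQ)\circ T^{-1}\big)\,d\mu+o(n).
\]
The $o(n)$ includes the boundedly many single symbols near $0$ and near the $k_i$, since $I(\cQ)(x_{-k})=o(k)$. The partition $\cQ$ was fixed before $\delta$, and $I(\cQ)$ is integrable. For small $\delta$ the total is therefore at most $n(G(v)+3\eta/4)+o(n)$. Lemma \ref{lem:rules}(1) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Da}}]
Write $X(x)=(\varphi(x_{-k}))_{k\ge0}$. By \eqref{eq:balls}, $\liminf n^{-1}I([x]_n)=\dim\mu$. Apply Lemma \ref{lem:upper} with $v=1/a$. By \eqref{eq:shape}, the atom of $x$ is mapped into the $\norm\cdot_a$-ball of radius $\mathrm{Lip}(\varphi)e^{-(1-\eta)n}$ about $X(x)$. Hence $(1-\eta)D_a\le\dim\mu+G(1/a)+\eta$. Letting $\eta\to0$ gives the inequality.

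If $\varphi$ embeds, then for every $b>0$ there is a constant $C_b$ such that
\begin{equation}\label{eq:embed}
d(x_{-j},y_{-j})\le C_be^{bj}\norm{X(x)-X(y)}_b\qquad(x,y\in\supp\mu,\ j\ge0).
\end{equation}
Let $v<1/a$ and $\eta>0$. Take $\eps$ small enough for Lemma \ref{lem:lower}, with $\kappa\eps<1-av$. If $\norm{X(x)-X(y)}_a\le e^{-n}/C_a$ and $n$ is large, then $d(x,y)\le e^{-n}$ and $d(x_{-j},y_{-j})\le\rho$ for $j\le vn$. Each cube in $([y]_n,Z_{vn}(y))$ then equals or touches the corresponding cube of $x$. By Lemmas \ref{lem:rules}(4) and \ref{lem:lower}, the measure of these $y$ is eventually at most $\mu([x]_n)e^{-n(G(v)-2\eta)}$. Thus $D_a\ge\dim\mu+G(v)-2\eta$. Let $\eta\to0$ and $v\to1/a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix rates $a_1,\dots,a_p>0$, and let $S$ and $\Delta$ be as in \eqref{eq:Delta}. By \eqref{eq:balls}, a bounded map $x\mapsto(x,z(x))$ raises dimension by $\Delta$ if
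\begin{equation}\label{eq:goal}
n^{-1}I([z]_n\mid[x]_n)\to\Delta\quad\text{almost everywhere}.
\end{equation}
So does every bi-Lipschitz image of this map. We prove the two halves of \eqref{eq:goal} in a form that also serves for Theorem \ref{thm:filter}.

\begin{lemma}(Upper bound)\label{lem:zupper}
Let $z(x)=\sum_{k\ge0}w_k\varphi(x_{-k})$, where $\varphi$ is Lipschitz and the $j$th coordinate of $w_k\in\R^p$ has absolute value at most $e^{-a_jk+o(k)}$. Then $\limsup n^{-1}I([z]_n\mid[x]_n)\le\Delta$ almost everywhere.
\end{lemma}

\begin{proof}
Fix $v,\eta$ and take $P_n$ from Lemma \ref{lem:upper}. The minimum of $a_jk+(n-k/v)_+$ over real $k\ge0$ is $n\min(1,va_j)$. On an atom that satisfies \eqref{eq:shape}, the $j$th coordinate of $z$ therefore varies by at most $e^{-n\min(1,va_j)+\eta n+o(n)}$. So $[z]_n$ takes at most $e^{nS(v)+p\eta n+o(n)}$ values there. By Lemma \ref{lem:rules}(3), eventually
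\[
I([z]_n\mid[x]_n)\le I(P_n\mid[x]_n)+I([z]_n\mid[x]_n,P_n)\le n\big(G(v)+S(v)+(p+2)\eta\big).
\]
Let $\eta\to0$ and take the infimum over rational $v>0$.
\end{proof}

Put $v_*=1/\min_ja_j$ and $Q=1+v_*\max_ja_j/\min_ja_j$. With $B$ and $\rho$ as in \eqref{eq:Z}, define the \emph{separation time} $\ell_n(x,y)$ as the least multiple $\ell\ge0$ of $B$ such that
\[
d(y_{-\ell},x_j)>\rho\qquad\text{for all }|j|\le Qn .
\]
It is infinite if there is no such multiple.

\begin{lemma}(Lower bound)\label{lem:zlower}
Let $z:M\to\R^p$ be a random map, independent of $x$. Suppose that there is a constant $c$ with the following property. For all small $\eps,\delta>0$ there are an event $E$ with $\Prob(E)\ge1-\delta$ and deterministic sets $\Omega_n'$, which eventually contain almost every point, such that for large $n$
\begin{equation}\label{eq:sb}
\Prob\big(E\cap\{|z(x)-z(y)|\le e^{-n}\}\big)\le e^{-nS(\ell/n)+c\eps n}
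\end{equation}
whenever $x\in\supp\mu$, $y\in\Omega'_n$ and $\ell=\ell_n(x,y)\le v_*n$. Then almost surely $\liminf n^{-1}I([z]_n\mid[x]_n)\ge\Delta$ almost everywhere.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and a grid $0=v_0<\dots<v_J=v_*$ with $S(v_i)-S(v_{i+1})\le\eta$. Take $\eps$ so small that $c\eps\le\eta$ and Lemma \ref{lem:lower} applies to each of $v_1,\dots,v_J$. Let $\Omega_n$ be the set of points of $\Omega'_n$ at which
\[
I(Z_{v_in}\mid[x]_n)\ge n(G(v_i)-\eta)\qquad(1\le i\le J).
\]
Almost every point is eventually in $\Omega_n$.

Fix $x\in\supp\mu$. If $\ell_n(x,y)>v_in$, then each entry of $Z_{v_in}(y)$ is one of the $O(n)$ cubes within distance $\rho$ of $\{x_j:|j|\le Qn\}$. The number of entries is bounded, so only polynomially many values of $Z_{v_in}(y)$ are possible. For large $n$, uniformly in $x$,
\begin{equation}\label{eq:count}
\mu\{y\in\Omega_n\cap[x]_n:\ell_n(x,y)>v_in\}\le e^{-n(G(v_i)-2\eta)}\mu([x]_n)\qquad(1\le i\le J).
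\end{equation}

Let $K_n(x)$ be the atom of $([x]_n,[z]_n)$ that contains $x$. Divide the points $y\in\Omega_n\cap[x]_n$ according to whether $\ell_n(x,y)/n$ lies in $[0,v_1]$, in one of the intervals $(v_i,v_{i+1}]$, or beyond $v_J$. Apply \eqref{eq:sb} to all classes but the last, and \eqref{eq:count} to all but the first. Since $G(v_0)=0$ and $S(v_J)=0$, we obtain
\[
\E\Big[1_E\,\frac{\mu(\Omega_n\cap K_n(x))}{\mu([x]_n)}\Big]\le\sum_{i=0}^Je^{-n(G(v_i)+S(v_i)-4\eta)}\le(J+1)e^{-n(\Delta-4\eta)}.
\]
By Markov's inequality, the Borel--Cantelli lemma and Fubini's theorem, almost surely on $E$ the ratio is eventually at most $e^{-n(\Delta-5\eta)}$.

For any fixed $z$, the points $x\in\Omega_n$ with $\mu(\Omega_n\cap K_n(x))\le n^{-2}\mu(K_n(x))$ form a set of measure at most $n^{-2}$. Hence, almost surely on $E$, eventually $\mu(K_n(x))\le n^2e^{-n(\Delta-5\eta)}\mu([x]_n)$. Let $\delta\to0$ and then $\eta\to0$.
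\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take $z=\Y$ and every $a_j=a$, so that $\Delta=\Delta_p$. Almost surely $\Pi_k=e^{-ak+o(k)}$, so Lemma \ref{lem:zupper} applies.

For Lemma \ref{lem:zlower} take $\Omega'_n=\supp\mu$. If $\ell=\ell_n(x,y)\le v_*n$, then $d(x_{-\ell},y_{-\ell})>\rho$. By \eqref{eq:embed},
\[
\norm{X(x)-X(y)}_{a+\eps}\ge\rho\,e^{-(a+\eps)\ell}/C_{a+\eps}.
\]
By \eqref{eq:trans}, the left side of \eqref{eq:sb} is at most $C\big(e^{-n+(a+\eps)\ell}/\rho\big)^p$. For large $n$ this is at most $e^{-p(n-a\ell)+c\eps n}$, with $c=p(v_*+\kappa+1)$. So \eqref{eq:sb} holds, and \eqref{eq:goal} holds for almost every draw.

All coefficients lie in $(0,1)$, so \eqref{eq:rim} can be solved either for $X_t$ or for $Y_{t-1}$. The augmented window is therefore an injective linear image of $(X_0,\dots,X_{-m+1},\Y)$, and hence a bi-Lipschitz image of $(x,\Y)$. Finally, $G$ vanishes exactly for $v\chi_*\le1$, and $S$ vanishes exactly for $va\ge1$. Thus $\Delta_p=0$ if and only if $a\ge\chi_*$.
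\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}

We first exclude early returns, by the argument behind the return time theorem of \cite{OW}.

\begin{lemma}(No early returns)\label{lem:return}
Suppose that $h_\mu>0$, and fix $\eps>0$. Eventually $d(x_{-\ell},x_{-\ell+j})>\rho$ for every multiple $\ell\in[0,v_*n]$ of $B$ and all $0<|j|\le2Qn$.
\end{lemma}

\begin{proof}
Let $\cA$ be the partition of $M$ by a translated grid of cubes. If the cubes are small, then $h_\mu(T,\cA)>0$ for every translation. Averaged over translations, the $e^{-k}$-neighborhood of the faces has measure $O(e^{-k})$. We can therefore fix a translation for which this measure is $O(e^{-k/2})$. By the Borel--Cantelli lemma, eventually no point $x_i$ with $|i|\le v_*n+B$ is within $e^{-B}$ of a face.

There are boundedly many multiples $\ell$, so we may treat one at a time. Suppose that $d(x_{-\ell},x_{-\ell+j})\le\rho$ with $-2Qn\le j<0$. Then the $\cA$-word of length $B$ that starts at time $-\ell$ repeats the word that starts at time $-\ell+j$. It is thus determined by $j$ and the symbols before time $-\ell$, even if the two words overlap. By Lemma \ref{lem:rules}(3), its information given those symbols is eventually $O(\log n)$ whenever such a return occurs. By the ergodic theorem, the same information equals $Bh_\mu(T,\cA)+o(n)$. So eventually there is no such return. For $j>0$, apply the same argument to $T^{-1}$.
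\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:filter}}]
A linear change of coordinates does not affect \eqref{eq:raise}, so we put $A$ in real Jordan form. Then $A^k=\Theta_kU_k$, where $\Theta_k=\mathrm{diag}(e^{-a_jk})$ and the norms of $U_k^{\pm1}$ grow at most polynomially. Lemma \ref{lem:zupper}, with $w_k=A^kb$, gives the upper bound for every sensor. If $h_\mu=0$ then $\Delta=0$ and we are done. Assume that $h_\mu>0$.

Fix an integer $s>\alpha+\dim M$. Let $(e_i)$ be an orthonormal basis of the Sobolev space $H^s(M)$ consisting of Laplace eigenfunctions, and let $g=\sum_i\zeta_ie_i$ with independent standard Gaussian $\zeta_i$. By Weyl's law and the Sobolev embedding, $g\in C^\alpha(M)$ almost surely. For a finite signed measure $\varsigma$ and a smooth function $\psi\ne0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
\mathrm{Var}\Big(\int g\,d\varsigma\Big)\ge\Big(\int\psi\,d\varsigma\Big)^2\Big/\norm\psi_{H^s}^2 .
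\end{equation}
Fix any $\varphi_0\in C^\alpha(M)$, and let $z=z_0$ be the filter state for the sensor $\varphi_0+g$. We verify \eqref{eq:sb}, taking $E$ to be the whole probability space and $\Omega_n'$ to be the set on which the conclusion of Lemma \ref{lem:return} holds.

Let $y\in\Omega'_n$ and $\ell=\ell_n(x,y)\le v_*n$. For $u\in\R^p$,
\[
u\cdot(z(y)-z(x))=\int(\varphi_0+g)\,d\varsigma_u,\qquad\varsigma_u=\sum_{k\ge0}(u\cdot w_k)(\delta_{y_{-k}}-\delta_{x_{-k}}).
\]
For $0\le i<p$, let $\psi_i:M\to[0,1]$ be a smooth bump that equals one at $y_{-\ell-i}$, is supported within distance $\rho\Lambda^{-p}$ of that point, and has $\norm{\psi_i}_{H^s}\le C\rho^{-s}$. The map $T^i$ sends its support into $B(y_{-\ell},\rho)$. For $0\le k\le Qn$ and large $n$, the bump therefore vanishes at $x_{-k}$, by the definition of $\ell$. It also vanishes at $y_{-k}$ unless $k=\ell+i$, because $y\in\Omega'_n$. Hence
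\[
\Big|\int\psi_i\,d\varsigma_u-u\cdot A^{\ell+i}b\Big|\le|u|\,e^{-Qn\min_ja_j+o(n)}.
\]

Since $b,\dots,A^{p-1}b$ is a basis, $\max_i|u\cdot A^{\ell+i}b|\ge e^{-o(n)}|\Theta_\ell u|$. Also $|\Theta_\ell u|\ge e^{-v_*n\max_ja_j}|u|$, so the error above is negligible by the choice of $Q$. By \eqref{eq:var}, the covariance matrix of the Gaussian vector $z(y)-z(x)$ is at least $e^{-o(n)}\rho^{2s}\Theta_\ell^2$, uniformly in $x$ and $y$.

The coordinates $j$ with $a_j\ell<n$ thus have a joint density bounded by $e^{o(n)}\rho^{-ps}\prod_{a_j\ell<n}e^{a_j\ell}$. Integrating over a cube of side $2e^{-n}$ gives \eqref{eq:sb}, with $c=ps\kappa+1$.

By Lemma \ref{lem:zlower}, for every $\varphi_0$ the sensor $\varphi_0+g$ almost surely satisfies \eqref{eq:goal}. The set of sensors that satisfy \eqref{eq:goal} is Borel. The law of $g$, restricted to a compact set of positive measure, is therefore transverse to its complement in the sense of \cite{HSY}. This is prevalence.
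\end{proof}

\subsection{Proof of Corollary \ref{cor:KY}}

\begin{proof}
Let $d_0$ be the number of nonnegative exponents. Since $h_\mu$ is the sum of the positive exponents, the Kaplan--Yorke dimension equals
\begin{equation}\label{eq:LP}
d_0+\max\Big\{\sum_ig_i:0\le g_i\le m_i,\ \sum_ig_i\chi_i\le h_\mu\Big\}=d_0+\min_{v\ge0}\Big\{vh_\mu+\sum_im_i(1-v\chi_i)_+\Big\},
\end{equation}
where the equality is linear programming duality. If $h_\mu=0$, this is $d_0$ for both spectra, and $\Delta=0$. Assume that $h_\mu>0$.

Ledrappier and Young \cite[Part II]{LY85} proved that $\dim\mu\le d_0+\sum_i\gamma_i$. The vector $(\gamma_i)$ is feasible in \eqref{eq:LP}. By hypothesis it is therefore optimal, and $\dim\mu=d_0+\sum_i\gamma_i$. Optimality forces $\gamma_i=m_i$ whenever $\chi_i<\chi_*$. Put
\[
F_1(v)=vh_\mu+\sum_i\gamma_i(1-v\chi_i)_++S(v),\qquad F_2(v)=vh_\mu+\sum_im_i(1-v\chi_i)_++S(v).
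\]
Since $\sum_i\chi_i\gamma_i=h_\mu$, we have $F_1=\sum_i\gamma_i+G+S$, and so $\dim\mu+\Delta=d_0+\min F_1$. By \eqref{eq:LP}, the Kaplan--Yorke dimension of the enlarged spectrum is $d_0+\min F_2$.

Now $F_1\le F_2$, with equality for $v\ge1/\chi_*$. On $[0,1/\chi_*]$ the function $G$ vanishes, so $F_1$ is nonincreasing there. It therefore attains its minimum at some $v\ge1/\chi_*$, and the two minima agree.
\end{proof}

\end{document}
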